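# Regret and description length under partial monitoring

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a finite repeated game with partial monitoring, Rustichini's theorem bounds the long-run loss by a function of the frequency of the opponent's actions. We ask how far the bound can be lowered if it may also depend on the Kolmogorov complexity per period of the opponent's sequence, which the player neither knows nor observes. A continuous concave bound, nondecreasing in complexity, is attainable if and only if it passes a one-stage test in which mutual information replaces complexity. The test remains necessary without concavity. For every signaling structure and almost every payoff matrix there is a least attainable concave bound below Rustichini's. It is the value of a linear program, and it is attained at rate $n^{-1/3}$. In apple tasting no improvement is possible, even at zero complexity.

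*JEL Classification:* C73, D81, D83.

*Keywords:* Regret, Partial Monitoring, Approachability, Kolmogorov Complexity.

## 1 Introduction

Hannan [11] proved that a player who observes his opponent can do as well as the best reply to the opponent's empirical frequency. Rustichini [23] treated a player who only receives signals, and replaced Hannan's bound by its worst case over the frequencies that the signals cannot tell apart. Later work found the speed of convergence to this bound: it is $n^{-1/3}$ in the worst case, and can be faster in particular games (Lugosi, Mannor and Stoltz [18], Perchet [21], Kwon and Perchet [15], Lattimore [16]). Perchet [20] characterized all the approachable convex sets.

This paper is about the bound itself. The usual argument for its optimality uses an opponent who randomizes afresh in every period, so it does not cover sequences with a short description. Under full monitoring such sequences can be exploited: Feder, Merhav and Gutman [6] bound the fraction of prediction errors on an individual sequence by half its compressibility. With partial monitoring the player does not see the sequence. He cannot tell whether it is simple, and the actions that would inform him may be actions that Rustichini's bound rules out.

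We characterize the concave bounds, depending on frequency and complexity together, that one strategy can guarantee against every opponent. The converse says that the complexity needed to defeat the player is only the information carried by the signals of the actions he actually uses. For almost every payoff matrix this identifies the best concave improvement of Rustichini's theorem. It also separates signaling structures that his theorem treats as equivalent, including the first two examples of [23].

The closest earlier results are of two kinds. Neyman and Okada [19], Gossner and Vieille [9], Gossner and Tomala [8], and Valizadeh and Gohari [25] compute maxmin values when one side has a limited supply of secret randomness, and the monitoring does not depend on the observer's action. Russo and Van Roy [22] and Foster, Kakade, Qian and Rakhlin [7] bound regret by trading loss against information, given a prior or a class of models. Here the opponent is unrestricted, and the guarantee must hold at all frequencies and complexities at once. This cannot be decided one linear trade-off at a time, as Example 2 shows. The sources of our tools are credited where they are used.

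## 2 Description of the game

We follow the model of [23]. Players I and II have finite action sets $S$ and $T$. Player II minimizes the payoff $G(s,t)$, which we also call his loss. A signaling structure is a finite set $B$ and a map $Q:S\times T\to\Delta(B)$.

In period $k\ge1$ the players choose $s_k$ and $t_k$ simultaneously, and a signal $b_k$ is drawn from $Q(s_k,t_k)$. Player II learns only $b_k$; player I learns everything. Their strategies are denoted by $\sigma$ (player I) and $\tau$ (player II). By Kuhn's theorem we may let player II use and remember private random draws. We write $g_n$ for the average loss in the first $n$ periods, and $f_n\in\Delta(S)$ and $\bar y_n\in\Delta(T)$ for the frequencies of the two players' actions.

The *flag* of $x\in\Delta(S)$ is $xQ\in\Delta(B)^T$, where $(xQ)(t)=\sum_sx^sQ(s,t)$. The word flag always means a vector of this form. Let $L\subset\mathbb R^S$ be the span of the vectors $s\mapsto Q(s,t)(b)$. It contains the constants, and for $w\in L$ the product $x\cdot w$ depends only on $xQ$. The pure action $s$ is identified with the unit vector $e_s$.

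Logarithms are natural, and $D(\cdot\|\cdot)$ is relative entropy. The mutual information between player I's action and the signal is

$$I(x,t)=\sum_sx^sD\big(Q(s,t)\,\|\,(xQ)(t)\big),\qquad I(x,y)=\sum_ty^tI(x,t)\quad\text{for }y\in\Delta(T).\tag{2.1}$$

For a nonempty word $u$ over $S$, let $K(u)$ be its prefix Kolmogorov complexity in nats, that is, $\log2$ times the length of its shortest self-delimiting binary program. The *complexity rate* of the play is

$$h_n=\frac1nK(s_1\cdots s_n).\tag{2.2}$$

Like $f_n$, it is a function of the realized actions of player I, and player II is not told its value.

## 3 Attainable bounds: the main result

A *benchmark* is a continuous function $\Psi:\Delta(S)\times\mathbb R_+\to\mathbb R$ that is nondecreasing in its second argument. A strategy $\tau$ *attains* $\Psi$ if for every $\varepsilon>0$ there is $N$ such that, for all $\sigma$,

$$P_{\sigma,\tau}\Big(\sup_{n\ge N}\,[g_n-\Psi(f_n,h_n)]>\varepsilon\Big)\le\varepsilon .$$

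Rustichini's benchmark does not depend on $h$. It is

$$\Phi_Q(x)=\max_{x':\,x'Q=xQ}\ \min_y\ x'Gy=\min_y\ \max_{x':\,x'Q=xQ}\ x'Gy.\tag{3.3}$$

**Theorem 3.1 (Rustichini [23])** *The benchmark $\Phi_Q$ is attainable.*

For a general benchmark, consider the condition

$$\text{for every flag }\beta\text{ there is }y\in\Delta(T)\text{ such that }\ xGy\le\Psi\big(x,I(x,y)\big)\ \text{ whenever }xQ=\beta.\tag{3.4}$$

**Theorem 3.2 (Main Result)** *In every finite game, and for every signaling structure:*

*i. a concave benchmark that satisfies (3.4) is attainable;*

*ii. if a benchmark $\Psi$, concave or not, violates (3.4), then there is $\delta>0$ such that, for every strategy of player II, some fixed sequence $s_1,s_2,\dots$ gives $\limsup_n[g_n-\Psi(f_n,h_n)]\ge\delta$ almost surely.*

The version with vector payoffs is Proposition 4.1.

We next ask for the best guarantee that gives up nothing of Theorem 3.1. A minimizer $y$ in the last expression of (3.3) is an *optimal reply* at $x$. The game is *regular* if the optimal reply is unique for a dense set of $x$. For every $Q$, almost every $G$ gives a regular game (Lemma 4.2).

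By the same lemma, in every game we can fix finitely many pairs $(w_j,y_j)\in L\times\Delta(T)$ such that

$$Gy_j\le w_j,\qquad \Phi_Q(x)=\min_j\,x\cdot w_j,\tag{3.5}$$

and each *cell* $X_j=\{x\in\Delta(S):x\cdot w_j=\Phi_Q(x)\}$ has nonempty interior in $\Delta(S)$. The reply $y_j$ is optimal throughout the polytope $X_j$. Let $\mathcal V$ be the finite set of pairs $(v,y_j)$ with $v$ a vertex of $X_j$, and define

$$\Psi^*(x,h)=\max\Big\{\sum_{(v,y)\in\mathcal V}\alpha_{v,y}\,vGy\ :\ \alpha\ge0,\ \ \sum\alpha_{v,y}\,v=x,\ \ \sum\alpha_{v,y}\,I(v,y)\le h\Big\}.\tag{3.6}$$

The program is always feasible, because every $e_s$ is a vertex of a cell and $I(e_s,y)=0$.

**Theorem 3.3 (The least improvement)** *The function $\Psi^*$ is a concave benchmark and $\Psi^*\le\Phi_Q$. It is attained by a strategy for which*

$$E_{\sigma,\tau}\,[g_n-\Psi^*(f_n,h_n)]^+\le c\,n^{-1/3}\quad\text{for all }\sigma\text{ and }n,$$

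*where $c$ depends on the game. If the game is regular, every attainable concave benchmark $\Psi\le\Phi_Q$ satisfies $\Psi\ge\Psi^*$.*

The exponent cannot be improved in general. It is already optimal for $\Phi_Q$ in the label efficient game of Cesa-Bianchi, Lugosi and Stoltz [4].

The next statement describes two extreme cases.

**Corollary 3.4**

*i. In a regular game, no concave benchmark $\Psi\le\Phi_Q$ other than $\Phi_Q$ is attainable if and only if every vertex $v$ of a cell belongs to a pair $(v,y)\in\mathcal V$ with $vGy=\Phi_Q(v)$ and $I(v,y)=0$.*

*ii. Suppose that for each $t$ the laws $Q(s,t)$, $s\in S$, are distinct, and that $xQ=e_sQ$ implies $x=e_s$. Then for every $G$ there is $c$ such that*
$$\min\Big\{\Phi_Q(x),\ \sum_sx^s\min_tG(s,t)+c\,h\Big\}$$
*is attainable.*

In case ii the player keeps Rustichini's bound on all sequences. When $h_n\to0$ he also does as well as someone who sees each action before replying.

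This can happen in games where Hannan's bound is unattainable. Let $s$ be a pair of bits, let the signal show the position and value of a random one of them, and let the player guess their parity. The assumptions of ii hold, although the uniform laws on even pairs and on odd pairs have the same flag.

### 3.1 Examples

We take the three guessing games of [23], adding noise to the first. In each, $S=T$ and $G(s,t)=1_{\{s\ne t\}}$, which differs from the payoff in [23] by a constant. All three games are regular. We write $H$ for the binary entropy function.

**Example 1.** There are two actions. The signal reports $s$ with error probability $p<1/2$, whatever $t$ is. The vertices are $e_1$ and $e_2$, with loss $0$, and $(\frac12,\frac12)$, with loss $\frac12$ and information $\kappa=\log2-H(p)$. Hence

$$\Psi^*(x,h)=\min\Big\{x^1,\ x^2,\ \frac h{2\kappa}\Big\}.$$

For $p=0$ the last term has the form of the bound in [6]. In general the constant $\kappa$ is the capacity of the channel.

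**Example 2 (apple tasting [13]).** There are two actions. Action $1$ reveals $s$, and action $2$ reveals nothing. As in Example 1, $\Phi_Q(x)=\min\{x^1,x^2\}$. But now $(\frac12,\frac12)$, paired with action $2$, has information zero, so

$$\Psi^*(x,h)=\min\{x^1,x^2\}\quad\text{for all }h\ge0 .$$

A player who insists on Hannan's bound can therefore guarantee nothing more on simple sequences.

He could guarantee more by giving that bound up. Fix $0<\varepsilon<1/2$, and put probability $1$ on action $1$ if $x^1\ge1/2$, and probability $\varepsilon$ otherwise. Since $H(x^1)\ge2\log2\cdot\min\{x^1,x^2\}$, this verifies (3.4) for the benchmark $\varepsilon+h/(2\varepsilon\log2)$. So this benchmark and $\Phi_Q$ are both attainable, while their minimum is not.

In Examples 1 and 2, $\Psi^*$ is the least attainable benchmark below $\Phi_Q$ even when concavity is not required. We prove this in Section 5.5.

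**Example 3.** There are three actions and two signals. The probability of signal $0$ is given by the matrix

$$\begin{pmatrix}1&0&0\\0&1/2&1/2\\0&1/2&1/2\end{pmatrix}.$$

The cells are $\{x^1\ge\frac13\}$, with reply $(1,0,0)$, and $\{x^1\le\frac13\}$, with reply $(0,\frac12,\frac12)$. At the pure vertices the loss is $(1-x^1)/2$. At the two vertices with $x^1=\frac13$ it exceeds this by $\frac13$. There the less informative of the two replies gives information $H(\frac13)-\frac23\log2=\frac13\log\frac{27}{16}$. Hence

$$\Psi^*(x,h)=\frac{1-x^1}2+\min\Big\{x^1,\ \frac{1-x^1}2,\ \frac h{\log(27/16)}\Big\}.$$

Deleting the last entry of the minimum gives $\Phi_Q$.

## 4 Preliminaries

Below, $c$ denotes a constant that may change from line to line. It never depends on $n$ or on the strategy of player I.

### 4.1 Information and complexity

The function $I(\cdot,t)$ is continuous and takes values in $[0,\log|S|]$. It vanishes at $x$ exactly when $Q(s,t)$ is the same for all $s$ in the support of $x$. For every $m\in\Delta(B)$,

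$$\sum_sx^sD\big(Q(s,t)\|m\big)=I(x,t)+D\big((xQ)(t)\|m\big).\tag{4.7}$$

We use three standard properties of $K$; see Li and Vitányi [17].

- **(K1)** $\sum_ue^{-K(u)}\le1$.
- **(K2)** $K(u)\le c|u|$ and $K(uu')\le K(u)+K(u')+c$. In particular $h_n$ is bounded.
- **(K3)** If a fixed algorithm produces a list of $\ell$ words from an input of $O(\log n)$ bits, each word in the list has complexity at most $\log\ell+O(\log n)$.

### 4.2 Approachable sets

Let $r:S\times T\to\mathbb R^d$ be a vector payoff, extended bilinearly, and let $\bar r_n$ be its average over $n$ periods. A *target* is a nonempty closed set $C\subset\mathbb R^d\times\mathbb R_+$ such that $(z,h)\in C$ implies $(z,h')\in C$ for all $h'\ge h$. The Euclidean distance $\operatorname{dist}((z,h),C)$ is then nonincreasing in $h$.

The target is *approachable* if the definition of attainability holds with $\operatorname{dist}((\bar r_n,h_n),C)$ in place of $g_n-\Psi(f_n,h_n)$. The condition that corresponds to (3.4) is

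$$\text{for every flag }\beta\text{ there is }y\text{ such that }\big(r(x,y),I(x,y)\big)\in C\text{ whenever }xQ=\beta.\tag{4.8}$$

**Proposition 4.1** *A convex target that satisfies (4.8) is approachable. If any target violates (4.8), there is $\delta>0$ such that, for every strategy of player II, some fixed sequence gives $\limsup_n\operatorname{dist}((\bar r_n,h_n),C)\ge\delta$ almost surely.*

For targets of the form $C_0\times\mathbb R_+$ this gives Perchet's characterization [20].

To deduce Theorem 3.2, take $r(s,t)=(G(s,t),e_s)$ and $C=\{(g,x,h):g\le\Psi(x,h)\}$. The points $(g_n,f_n,h_n)$ stay in a compact set. On that set $\operatorname{dist}(\cdot,C)$ and $[g-\Psi(x,h)]^+$ are continuous and have the same zeros, so each is small when the other is.

### 4.3 Cells

**Lemma 4.2** *Every game has a finite family satisfying (3.5) whose cells have nonempty interior. For each $Q$, the game is regular for Lebesgue almost every $G$.*

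*Proof.* By linear programming duality,

$$\Phi_Q(x)=\min\{x\cdot w:\ w\in L,\ y\in\Delta(T),\ Gy\le w\}.$$

The feasible polyhedron contains no line, so the minimum is reached at one of its finitely many vertices $(w_j,y_j)$. The cells with nonempty interior have a closed and dense union, so they cover $\Delta(S)$. The other pairs can be discarded.

Now fix $x$ and $G$, and add a constant $a^t$ to each column $t$ of $G$. The value (3.3) is a concave function of $a\in\mathbb R^T$, and every optimal reply is a supergradient of it. So the reply is unique for almost every $a$. By Fubini's theorem it is unique for almost every $G$. Apply this to a countable dense set of $x$. ∎

Finite families of optimal replies were used for regret minimization in [21].

### 4.4 Small error terms

Call a sequence of nonnegative random variables $R_n$ *small* if $E\max_{k\le n}R_k^2\le c\,n^{4/3}$ for all $n$ and all $\sigma$. Then $ER_n\le\sqrt c\,n^{2/3}$. Summing over dyadic intervals also gives

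$$E\Big[\sup_n\frac{R_n^2}{n^{5/3}}\Big]\le\sum_{a\ge0}c\,2^{4(a+1)/3}\,2^{-5a/3}\le13c.\tag{4.9}$$

In particular $R_n/n\to0$ in the uniform sense of Section 3.

## 5 Proof of the main result

**Outline of the proof**

i. In Section 5.1 player II computes, before each period, a matrix that dominates the mutual information. The sum of its realized entries is at most the complexity of the play, up to a small error.

ii. In Section 5.2 he uses these matrices to enforce finitely many linear inequalities at once.

iii. In Section 5.3 we construct lists of simple words that imitate independent draws, for every strategy of player II, on the event that he collects little information.

Section 5.4 combines these steps to prove Proposition 4.1, and Section 5.5 treats $\Psi^*$.

### 5.1 The matrices $D_k$

Call a nonnegative $S\times T$ matrix $D'$ *admissible* if $\sum_sx^sD'(s,t)\ge I(x,t)$ for all $x$ and $t$. The next lemma uses a Bayesian mixture over descriptions, an idea due to Solomonoff [24].

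**Lemma 5.1** *There are admissible matrices $D_k$, each determined by the history of player II before period $k$, such that for every $\tau$ the sequence*

$$\Delta_n=\Big[\sum_{k\le n}D_k(s_k,t_k)-nh_n\Big]^+$$

*is small.*

*Proof.* Draw a word $u$ with probability proportional to $e^{-K(u)}$, and extend it by repeating a fixed action forever. Let $\mu[u]$ be the probability that the resulting sequence begins with $u$. By (K1), $\mu[u]\ge e^{-K(u)}$. Set $M_0=1$ and

$$M_n=\sum_{u\in S^n}\mu[u]\prod_{k\le n}Q(u_k,t_k)(b_k).$$

Keeping only the term of the actual sequence gives

$$M_n\ge e^{-nh_n}\prod_{k\le n}Q(s_k,t_k)(b_k),\tag{5.10}$$

which is positive almost surely.

Let $\xi_k\in\Delta(S)$ be the posterior law of the $k$th action under the prior $\mu$, given the history of player II. Then $(\xi_kQ)(t_k)(b_k)=M_k/M_{k-1}$. Let $m_k$ be the flag of the mixture that gives weight $k/(k+1)$ to $\xi_k$ and weight $1/(k+1)$ to the uniform law on $S$. Define

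$$D_k(s,t)=D\big(Q(s,t)\|m_k(t)\big),\qquad Z_k=\log\frac{Q(s_k,t_k)(b_k)}{m_k(t_k)(b_k)}.$$

The matrix $D_k$ is admissible by (4.7). Since $\prod_{k\le n}m_k(t_k)(b_k)\ge M_n/(n+1)$, inequality (5.10) gives $\sum_{k\le n}Z_k\le nh_n+\log(n+1)$. Therefore

$$\Delta_n\le\log(n+1)+\Big|\sum_{k\le n}\big(D_k(s_k,t_k)-Z_k\big)\Big|.$$

Given the past and $(s_k,t_k)$, the mean of $Z_k$ is $D_k(s_k,t_k)$. If $q$ is the smallest positive entry of $Q$, then $\log q\le Z_k\le\log((k+1)|S|)$. So the last sum is a martingale with increments of order $\log(k+1)$. Doob's inequality gives $E\max_{k\le n}\Delta_k^2\le c\,n\log^2(n+1)$. ∎

### 5.2 Finitely many inequalities

In this section $w_1,\dots,w_J$ are any elements of $L$, and $y_1,\dots,y_J$ are any mixed actions. We put

$$X_j=\{x\in\Delta(S):x\cdot w_j\le x\cdot w_l\text{ for all }l\}.$$

**Lemma 5.2** *Let $A^1,\dots,A^m$ be $S\times T$ matrices and let $\lambda^1,\dots,\lambda^m\ge0$. Suppose that*

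$$vA^iy_j\le\lambda^iI(v,y_j)\quad\text{for all }i,j\text{ and all vertices }v\text{ of }X_j.\tag{5.11}$$

*If player II is given an admissible matrix $D_k$ before each period $k$, he can play so that*

$$R_n=\max_i\Big[\sum_{k\le n}\big(A^i-\lambda^iD_k\big)(s_k,t_k)\Big]^+$$

*is small. The constant does not depend on how the matrices $D_k$ are generated.*

The strategy combines Blackwell's potential [2], the invariant distributions used for internal regret (Hart and Mas-Colell [12]; Blum and Mansour [3] for weights that vary in time), and the importance weighting of [1].

*Proof.* We first make the matrices bounded. Let $\Lambda$ be $\log|S|$ divided by the smallest positive coordinate of any vertex of any $X_j$. Let $D_k\wedge\Lambda$ be the entrywise minimum. For each vertex $v$ and each $t$,

$$\sum_sv^s(D_k\wedge\Lambda)(s,t)\ge I(v,t).$$

Indeed, either no entry on the support of $v$ has changed, or a single term is already at least $\log|S|$.

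The matrices $U_k^i=A^i-\lambda^i(D_k\wedge\Lambda)$ are uniformly bounded and dominate $A^i-\lambda^iD_k$. By (5.11), $xU_k^iy_j\le0$ at the vertices of $X_j$, hence on all of $X_j$.

By Farkas' lemma, the vector $U^i_ky_j$ lies in the cone generated by the vectors $w_j-w_l$ and $-e_s$. By Carathéodory's theorem it is a nonnegative combination of linearly independent generators. There are finitely many sets of generators, so the coefficients are uniformly bounded. Thus before period $k$ player II can find numbers $\theta^i_{jl}\in[0,c]$, depending on $k$, with

$$U_k^iy_j\le\sum_l\theta^i_{jl}\,(w_j-w_l)\quad\text{coordinatewise.}\tag{5.12}$$

The right side lies in $L$, so it can be estimated from the signals. Write $w_j(s)=\sum_{t,b}a_j(t,b)\,Q(s,t)(b)$.

The strategy keeps a vector $V_k\in\mathbb R^m$, with $V_0=0$. In period $k$ it proceeds as follows.

1. Put $\rho_{jl}=\sum_i(V_{k-1}^i)^+\theta^i_{jl}$. Choose a probability vector $p$ invariant for these transition rates, so that $\sum_lp_j\rho_{jl}=\sum_lp_l\rho_{lj}$ for all $j$.
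2. With probability $\gamma_k=k^{-1/3}$ explore, by drawing $t_k$ uniformly. Otherwise draw $t_k$ from $\sum_jp_jy_j$.
3. Put $\hat w_j=|T|\,a_j(t_k,b_k)/\gamma_k$ after an exploration, and $\hat w_j=0$ otherwise. Set
$$Y_k^i=\sum_{j,l}p_j\theta^i_{jl}(\hat w_j-\hat w_l),\qquad V_k=V_{k-1}+Y_k.$$

Invariance of $p$ gives

$$\langle V_{k-1}^+,Y_k\rangle=\sum_{j,l}p_j\rho_{jl}(\hat w_j-\hat w_l)=0.$$

Hence $\|V_k^+\|^2\le\|V_{k-1}^++Y_k\|^2=\|V_{k-1}^+\|^2+\|Y_k\|^2$. Since $E\|Y_k\|^2\le c/\gamma_k$, the sequence $\|V_n^+\|$ is small.

Given the past and $s_k$, the mean of $\hat w_j$ is $w_j(s_k)$. By (5.12), the conditional mean of $U_k^i(s_k,t_k)-Y_k^i$ is at most $c\gamma_k$. Its conditional variance is at most $c/\gamma_k$. We have $\sum_{k\le n}\gamma_k\le\frac32n^{2/3}$ and $\sum_{k\le n}1/\gamma_k\le n^{4/3}$. So Doob's inequality shows that

$$\Big[\sum_{k\le n}U_k^i(s_k,t_k)-V_n^i\Big]^+$$

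is small for each $i$. Finally, $R_n$ is at most $\|V_n^+\|$ plus the sum of these $m$ sequences. ∎

### 5.3 Simple words that look random

Let $P_x$ be the law of the first $n$ periods when player I draws his actions independently from $x$. For a list $\mathcal W$ of words of length $n$, possibly with repetitions, let $P_{\mathcal W}$ be the law when he plays a uniformly chosen word of the list. Both laws depend on $\tau$. Let $\Gamma(s,t,b)$ count the periods $k\le n$ with $(s_k,t_k,b_k)=(s,t,b)$.

**Lemma 5.3** *Fix $x\in\Delta(S)$, $\eta\ge0$ and $\delta>0$. For all large $n$ there is a list $\mathcal W$ of words of length $n$, each of complexity at most $n(\eta+\delta)$, with the following property. For every $\tau$, and every event $F$ that is determined by $\Gamma$ and on which $I(x,\bar y_n)\le\eta$,*

$$P_{\mathcal W}(F)\ge P_x(F)-o(1).$$

*The error term is uniform in $\tau$ and $F$.*

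This is a form of the soft covering lemma of Wyner [26] and Han and Verdú [10]; for the use of Chernoff and union bounds in this setting see Cuff [5]. Here one list must serve against all adaptive choices of channel. It must also have a short description, although $Q$ and $\tau$ need not have one.

*Proof.* Choose $x'\in\Delta(S)$ with coordinates in $n^{-2}\mathbb Z$ and $\|x-x'\|_1\le|S|/n^2$. The total variation distance between $P_x$ and $P_{x'}$ is at most $|S|/n$. For large $n$ we have $I(x',\bar y_n)\le\eta+\delta/4$ on $F$.

*The list.* For a history $o=(t_k,b_k)_{k\le n}$ and an array $\Gamma$, let $W(o,\Gamma)$ be the set of words that have counts $\Gamma$ when combined with $o$. Let $p(o,\Gamma)$ be the probability of this set under independent draws from $x'$. There are at most $a_n=(n+1)^{|S||T||B|}$ arrays. Let $\ell$ be the least power of $2$ that is at least $e^{n(\eta+3\delta/4)}$.

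Call a list of $\ell$ words *good* if, whenever $p(o,\Gamma)\ge n^4/\ell$, the fraction $\hat p(o,\Gamma)$ of the list that lies in $W(o,\Gamma)$ is at least $(1-1/n)\,p(o,\Gamma)$.

Draw all letters of all $\ell$ words independently from $x'$. By Chernoff's bound, each requirement fails with probability at most $\exp(-\ell\,p(o,\Gamma)/2n^2)\le e^{-n^2/2}$. There are at most $(|T||B|)^na_n$ requirements, so a good list exists for large $n$.

Goodness is a finite set of rational inequalities, and involves neither $Q$ nor $\tau$. Let $\mathcal W$ be the lexicographically first good list. It is computed from $n$, $x'$ and $\log_2\ell$, which take $O(\log n)$ bits. By (K3), its words have complexity at most $n(\eta+\delta)$ for large $n$.

*The comparison.* Let $\tau(o)$ be the product of the probabilities that $\tau$ assigns to the successive actions in $o$. Put $Q^\Gamma=\prod_{s,t,b}Q(s,t)(b)^{\Gamma(s,t,b)}$. Then

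$$P_{x'}(o,\Gamma)=\tau(o)\,Q^\Gamma p(o,\Gamma),\qquad P_{\mathcal W}(o,\Gamma)=\tau(o)\,Q^\Gamma\hat p(o,\Gamma).\tag{5.13}$$

It therefore suffices to prove that $P_{x'}(F\cap\{p(o,\Gamma)<n^4/\ell\})\to0$ uniformly.

We have $P_{x'}(o)=\tau(o)\prod_k(x'Q)(t_k)(b_k)$. So (5.13) gives, $P_{x'}$-almost surely,

$$p(o,\Gamma)=P_{x'}(\Gamma\mid o)\,e^{-Z},\qquad Z=\sum_{k\le n}\log\frac{Q(s_k,t_k)(b_k)}{(x'Q)(t_k)(b_k)}.$$

The event $P_{x'}(\Gamma\mid o)<1/(na_n)$ has probability at most $1/n$.

Given the past and $t_k$, the $k$th term of $Z$ has mean $I(x',t_k)$. Its second moment is at most $4|B|$, because $u\log^2u\le1$ on $[0,1]$. By Chebyshev's inequality,

$$P_{x'}\big(Z>nI(x',\bar y_n)+n\delta/4\big)\le\frac{64|B|}{\delta^2n}.$$

On $F$, outside these two events, $p(o,\Gamma)\ge e^{-n(\eta+\delta/2)}/(na_n)$. This exceeds $n^4/\ell$ for large $n$. ∎

### 5.4 Final step

*Proof of Proposition 4.1, sufficiency.* Write $C$ as the intersection of countably many half-spaces

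$$\{(z,h):\langle a^i,z\rangle-c^i\le\lambda^ih\}.$$

Since $C$ is a target, $\lambda^i\ge0$. Put $A^i(s,t)=\langle a^i,r(s,t)\rangle-c^i$.

Fix $m$. For a flag $\beta$, let $y(\beta)$ be given by (4.8). The set of $x$ such that

$$xA^iy(\beta)-\lambda^iI(x,y(\beta))\ge1/m\quad\text{for some }i\le m$$

is compact, and none of its elements has flag $\beta$. Let $O_\beta$ be the complement of its image in the set of flags. The sets $O_\beta$ form an open cover of the compact set of flags.

By the Lebesgue number lemma there is a finite net of flags $\beta_1,\dots,\beta_J$ such that each of its closed Voronoi regions lies in some $O_\beta$. Let $y_j$ be the action $y(\beta)$ associated in this way with the $j$th region. Put

$$w_j(s)=\|\beta_j\|^2-2\langle\beta_j,e_sQ\rangle.$$

Then $w_j\in L$, and the set $X_j$ of Section 5.2 consists of the $x$ whose flag is in the $j$th region. So (5.11) holds for the matrices $A^i-1/m$, $i\le m$, where $1/m$ is subtracted from each entry. Call the strategy of Lemma 5.2 for these data *procedure $m$*.

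Player II runs procedure $m$, started afresh, in the periods $n_m<k\le n_{m+1}$. He always supplies it with the matrices $D_k$ of Lemma 5.1, which are computed from the whole history. Let $W_m$ be the supremum of $R_n/n^{5/6}$ over the run of procedure $m$. By (4.9), $EW_m^2\le\omega_m^2$ for a number $\omega_m$ that depends neither on $\sigma$ nor on the switching times. We can therefore choose $0=n_1<n_2<\cdots$ with

$$n_m^{1/6}\ge m\sum_{l\le m}2^l\omega_l\quad\text{for }m\ge2 .$$

For any $\zeta\ge1$, with probability at least $1-\zeta^{-2}$ we have $W_l\le\zeta2^l\omega_l$ for all $l$. Let $m(k)$ be the index of the procedure used in period $k$. On this event, whenever $m(n)\ge\max\{i,2\}$,

$$\sum_{k\le n}(A^i-\lambda^iD_k)(s_k,t_k)\le n_i\max|A^i|+\sum_{k\le n}\frac1{m(k)}+\frac{\zeta n}{m(n)}.$$

The right side is deterministic and is $o(n)$. Together with Lemma 5.1 this shows that, for each $i$,

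$$\big[\langle a^i,\bar r_n\rangle-c^i-\lambda^ih_n\big]^+\to0$$

in the uniform sense of Section 3.

The points $(\bar r_n,h_n)$ lie in a fixed compact set. By compactness, each point of that set at distance at least $\varepsilon$ from $C$ violates one of finitely many of these inequalities by a fixed positive amount. So $C$ is approachable.

*Necessity.* Suppose that (4.8) fails at $\beta$. For every $y$ there is $x$ with flag $\beta$ such that $(r(x,y),I(x,y))$ is at positive distance from $C$. This remains true if we raise the last coordinate a little and perturb $y$.

By compactness of $\Delta(T)$, there are sets $O_1,\dots,O_J$ covering $\Delta(T)$, mixed actions $x_1,\dots,x_J$ with flag $\beta$, numbers $\eta_j\ge0$, and $\delta>0$, such that

$$I(x_j,y)\le\eta_j\quad\text{and}\quad\operatorname{dist}\big((r(x_j,y),\eta_j),C\big)\ge4\delta\qquad\text{for all }y\in O_j.\tag{5.14}$$

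Let $F_j$ be the event that $\bar y_n\in O_j$ and $\|\bar r_n-r(x_j,\bar y_n)\|\le\delta$. It is determined by $\Gamma$.

The history of player II has the same law under all the $P_{x_j}$, because the flags agree. Hence $\sum_jP_{x_j}(\bar y_n\in O_j)\ge1$. Under $P_{x_j}$, the difference $\bar r_n-r(x_j,\bar y_n)$ is an average of bounded martingale differences. Therefore $\sum_jP_{x_j}(F_j)\ge1-o(1)$, uniformly in $\tau$.

Let $\mathcal W_j$ be the list of Lemma 5.3 for $(x_j,\eta_j,\delta)$. Player I chooses $j$ uniformly and plays a uniformly chosen word of $\mathcal W_j$. For large $n$ and every $\tau$, the event $F_j$ for the chosen $j$ has probability at least $1/(2J)$. On this event $h_n\le\eta_j+\delta$, so (5.14) gives

$$\operatorname{dist}\big((\bar r_n,h_n),C\big)\ge2\delta.\tag{5.15}$$

Now repeat this construction independently on consecutive blocks. Choose the lengths so that the total length of the earlier blocks, divided by the length of the current block, tends to zero. Given the past, the continuation of $\tau$ is again a strategy. So (5.15), computed within a block, has conditional probability at least $1/(2J)$. Almost surely it holds in infinitely many blocks.

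At the end of a block, the earlier blocks change the average payoff by $o(1)$. By (K2), they raise the complexity rate by at most $o(1)$. Thus $\limsup_n\operatorname{dist}((\bar r_n,h_n),C)\ge\delta$ almost surely.

The whole sequence of player I can be drawn before play begins. By Fubini's theorem, some fixed sequence has the same property. ∎

This completes the proof of Theorem 3.2.

### 5.5 The function $\Psi^*$

We return to the cells of (3.5).

*Proof of Theorem 3.3.* The dual of (3.6) minimizes $x\cdot a+\lambda h$ subject to

$$\lambda\ge0,\qquad v\cdot a+\lambda I(v,y)\ge vGy\quad\text{for all }(v,y)\in\mathcal V.$$

The constraints for $v=e_s$ bound $a$ from below, so this polyhedron contains no line. If $(a^i,\lambda^i)$ are its finitely many vertices, then

$$\Psi^*(x,h)=\min_i\,(x\cdot a^i+\lambda^ih).$$

Hence $\Psi^*$ is a concave benchmark. We have $vGy\le\Phi_Q(v)$ on $\mathcal V$, and $\Phi_Q$ is concave, so $\Psi^*\le\Phi_Q$.

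For $A^i(s,t)=G(s,t)-a^i(s)$, the dual constraints are exactly (5.11). Lemmas 5.1 and 5.2 give a strategy with

$$n\,[g_n-\Psi^*(f_n,h_n)]^+\le R_n+\big(\max_i\lambda^i\big)\Delta_n.$$

The right side is small. This proves both attainability and the rate.

Now let the game be regular, and let $\Psi\le\Phi_Q$ be any attainable benchmark. Take $x\in X_j$ at which the optimal reply is unique, and thus equal to $y_j$. By Theorem 3.2 there is $y$ such that

$$x'Gy\le\Psi(x',I(x',y))\le\Phi_Q(x')=\Phi_Q(x)\quad\text{whenever }x'Q=xQ.$$

So $y$ is an optimal reply, and $y=y_j$. Such points $x$ are dense in $X_j$. By continuity,

$$xGy_j\le\Psi\big(x,I(x,y_j)\big)\quad\text{for all }x\in X_j.\tag{5.16}$$

If $\Psi$ is concave and $\alpha$ is feasible in (3.6), it follows that

$$\sum\alpha_{v,y}\,vGy\le\sum\alpha_{v,y}\,\Psi\big(v,I(v,y)\big)\le\Psi(x,h).$$

Thus $\Psi^*\le\Psi$. ∎

*Proof of Corollary 3.4.* i. By Theorem 3.3, we must decide when $\Psi^*(\cdot,0)=\Phi_Q$. The stated condition is sufficient, since $\Phi_Q$ is linear on each cell.

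Conversely, let $v$ be a vertex of $X_j$ with $\Psi^*(v,0)=\Phi_Q(v)=v\cdot w_j$. Take optimal weights in (3.6). Each pair $(v',y')$ of positive weight has $I(v',y')=0$ and

$$v'Gy'\le\Phi_Q(v')\le v'\cdot w_j.$$

The two ends have the same weighted average, so equality holds throughout. Then $v'\in X_j$, and $v'=v$ because $v$ is a vertex.

ii. For $(e_s,y)\in\mathcal V$, the second assumption gives $e_sGy\le\Phi_Q(e_s)=\min_tG(s,t)$. By the first assumption, all the other pairs in $\mathcal V$ have information at least some $\iota>0$. Their total weight in (3.6) is therefore at most $h/\iota$. Hence

$$\Psi^*(x,h)\le\sum_sx^s\min_tG(s,t)+(\max G-\min G)\,h/\iota.\qquad ∎$$

It remains to remove concavity in Examples 1 and 2.

**Lemma 5.4** *Let the game be regular with $G\ge0$, and let $\Psi\le\Phi_Q$ be any attainable benchmark. For all $(v,y)\in\mathcal V$, $z\in\Delta(S)$ and $\alpha\in(0,1]$,*

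$$\Psi\big(\alpha v+(1-\alpha)z,\ \alpha I(v,y)\big)\ge\alpha\,vGy.$$

*Proof.* Let $\tau$ attain $\Psi$. We claim that it also attains

$$\Psi'(x,h)=\alpha^{-1}\Psi(\alpha x+(1-\alpha)z,\alpha h).$$

Given $\sigma$, let $\nu$ be the first period $n\ge N$ with $g_n>\Psi'(f_n,h_n)+\varepsilon$. Modify $\sigma$ so that after $\nu$, and until $\nu'=\lceil\nu/\alpha\rceil$, it plays the actions in sorted order, with counts $(\nu'-\nu)z+O(1)$.

By (K2) and (K3), this adds at most $O(\log\nu)$ to the complexity. It also adds a nonnegative loss. Since $\Psi$ is nondecreasing in $h$ and uniformly continuous on compact sets, for large $N$ we get

$$g_{\nu'}>\Psi(f_{\nu'},h_{\nu'})+\alpha\varepsilon/2\quad\text{whenever }\nu<\infty.$$

So $P(\nu<\infty)\to0$ as $N\to\infty$, uniformly in $\sigma$. This proves the claim. Now apply (5.16) to the attainable benchmark $\min\{\Psi',\Phi_Q\}$. ∎

Take $v=(\frac12,\frac12)$. In Example 1 use $\alpha=\min\{2x^1,2x^2,h/\kappa\}$. In Example 2 use action $2$ and $\alpha=\min\{2x^1,2x^2\}$. In both cases $x=\alpha v+(1-\alpha)z$ for some $z\in\Delta(S)$. The lemma gives $\Psi(x,h)\ge\alpha/2=\Psi^*(x,h)$ when $\alpha>0$, and continuity covers the remaining points.

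## 6 Comparison of signaling structures

The conclusion of [23] proposes ranking signaling structures by the benchmarks they allow. Theorem 3.2 determines this ranking, over all decision problems, when complexity is taken into account.

Let $(B,Q)$ and $(B',Q')$ be structures on the same sets $S$ and $T$, with mutual informations $I$ and $I'$. A *decision problem* consists of a finite set $A$ and a loss on $S\times(T\times A)$. The signal depends on the action $(t,a)$ only through $t$.

**Proposition 6.1** *Every concave benchmark attainable with $Q'$ is attainable with $Q$, in every decision problem, if and only if:*

*(a) $xQ=x'Q$ implies $xQ'=x'Q'$; and*

*(b) $I(x,t)\ge I'(x,t)$ for all $x$ and $t$.*

Condition (b) says that each channel $Q(\cdot,t)$ is *more capable* than $Q'(\cdot,t)$, in the sense of Körner and Marton [14]. For benchmarks that ignore $h$, the proof shows that (a) alone is the criterion.

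*Proof.* Under (a) and (b), condition (3.4) for $Q'$ implies (3.4) for $Q$.

Suppose that (a) fails at $x,x'$. There is $w$ in the space $L$ of $Q'$ with $x\cdot w<0<x'\cdot w$. Take $A=\{0,1\}$, the loss $a\,w(s)$, and $\Psi(z,h)=\min\{0,z\cdot w\}$. Then (3.4) holds for $Q'$. For $Q$ it would require a single mixed action that gives probability both $1$ and $0$ to $a=1$.

Suppose that (b) fails, with $I'(x_0,t_0)-I(x_0,t_0)=2\varepsilon>0$. By compactness there is a finite set $A$ of full-support laws on $B'$ such that $\min_{a\in A}D(q\|a)\le\varepsilon$ for all $q\in\Delta(B')$. Let the loss of $(t_0,a)$ be $D(Q'(s,t_0)\|a)$, and let every action with $t\ne t_0$ have loss $\log|S|+2\varepsilon$.

By (4.7), the benchmark $\Psi(x,h)=h+\varepsilon$ satisfies (3.4) for $Q'$. Against $x_0$, however, every action $(t,a)$ has expected loss at least $I(x_0,t)+2\varepsilon$. So (3.4) fails for $Q$. ∎

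## 7 Conclusion

Among concave benchmarks in a regular game, $\Psi^*$ measures exactly how far Rustichini's bound can be lowered as a function of frequency and complexity. It depends on finitely many numbers: the loss and the information of the optimal replies at the vertices of the cells.

Two limitations remain. First, for benchmarks that are not concave we have proved only that (3.4) is necessary. Such benchmarks might improve on $\Psi^*$ in some games, although they do not in Examples 1 and 2.

Second, $K$ is not computable, so our strategies are not algorithms. The positive results use only (K1) and the bound $K(u)\le c|u|$. They therefore hold for the lengths of any prefix code of at most linear growth, such as a self-delimiting Lempel–Ziv code. The converse uses (K3), and we do not know the exact characterization when complexity is measured by Lempel–Ziv length or by empirical block entropies.

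## References

[1] Auer, P., N. Cesa-Bianchi, Y. Freund and R. E. Schapire (1995), "Gambling in a rigged casino: the adversarial multi-armed bandit problem", *36th Annual Symposium on Foundations of Computer Science*.

[2] Blackwell, D. (1956), "An analog of the minimax theorem for vector payoffs", *Pacific Journal of Mathematics*, 6, 1–8.

[3] Blum, A. and Y. Mansour (2007), "From external to internal regret", *Journal of Machine Learning Research*, 8, 1307–1324.

[4] Cesa-Bianchi, N., G. Lugosi and G. Stoltz (2006), "Regret minimization under partial monitoring", *Mathematics of Operations Research*, 31, 562–580.

[5] Cuff, P. (2016), "Soft covering with high probability", *IEEE International Symposium on Information Theory*.

[6] Feder, M., N. Merhav and M. Gutman (1992), "Universal prediction of individual sequences", *IEEE Transactions on Information Theory*, 38, 1258–1270.

[7] Foster, D. J., S. M. Kakade, J. Qian and A. Rakhlin (2021), "The statistical complexity of interactive decision making", arXiv:2112.13487.

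[8] Gossner, O. and T. Tomala (2007), "Secret correlation in repeated games with imperfect monitoring", *Mathematics of Operations Research*, 32, 413–424.

[9] Gossner, O. and N. Vieille (2002), "How to play with a biased coin?", *Games and Economic Behavior*, 41, 206–226.

[10] Han, T. S. and S. Verdú (1993), "Approximation theory of output statistics", *IEEE Transactions on Information Theory*, 39, 752–772.

[11] Hannan, J. (1957), "Approximation to Bayes risk in repeated play", in *Contributions to the Theory of Games*, Vol. III, Princeton University Press.

[12] Hart, S. and A. Mas-Colell (2000), "A simple adaptive procedure leading to correlated equilibrium", *Econometrica*, 68, 1127–1150.

[13] Helmbold, D. P., N. Littlestone and P. M. Long (1992), "Apple tasting and nearly one-sided learning", *33rd Annual Symposium on Foundations of Computer Science*.

[14] Körner, J. and K. Marton (1977), "Comparison of two noisy channels", in *Topics in Information Theory*, North-Holland.

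[15] Kwon, J. and V. Perchet (2017), "Online learning and Blackwell approachability with partial monitoring: optimal convergence rates", *20th International Conference on Artificial Intelligence and Statistics*.

[16] Lattimore, T. (2022), "Minimax regret for partial monitoring: infinite outcomes and Rustichini's regret", *35th Conference on Learning Theory*, PMLR 178, 1547–1575.

[17] Li, M. and P. Vitányi (2008), *An Introduction to Kolmogorov Complexity and Its Applications*, third edition, Springer.

[18] Lugosi, G., S. Mannor and G. Stoltz (2008), "Strategies for prediction under imperfect monitoring", *Mathematics of Operations Research*, 33, 513–528.

[19] Neyman, A. and D. Okada (2000), "Repeated games with bounded entropy", *Games and Economic Behavior*, 30, 228–247.

[20] Perchet, V. (2011), "Approachability of convex sets in games with partial monitoring", *Journal of Optimization Theory and Applications*, 149, 665–677.

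[21] Perchet, V. (2011), "Internal regret with partial monitoring: calibration-based optimal algorithms", *Journal of Machine Learning Research*, 12, 1893–1921.

[22] Russo, D. and B. Van Roy (2018), "Learning to optimize via information-directed sampling", *Operations Research*, 66, 230–252.

[23] Rustichini, A. (1999), "Minimizing regret: the general case", *Games and Economic Behavior*, 29, 224–243.

[24] Solomonoff, R. J. (1964), "A formal theory of inductive inference, Part I", *Information and Control*, 7, 1–22.

[25] Valizadeh, M. and A. Gohari (2017), "Playing games with bounded entropy", arXiv:1702.05719.

[26] Wyner, A. D. (1975), "The common information of two dependent random variables", *IEEE Transactions on Information Theory*, 21, 163–179.
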